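# Which adversarial semi-lattices come from mixtures of linear classifiers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adversarial semi-lattice of a mixture records which subsets of its classifiers can be fooled by a single perturbation. We ask which semi-lattices binary linear classifiers can produce when the dimension is unrestricted. We prove that all of them occur under the $\ell_p$ threat model if and only if $p=1$ or $p=\infty$. For $p=2$, we attach a cost to every semi-lattice and show that groups of classifiers can be pooled freely exactly when their costs sum to less than one. This gives impossible semi-lattices on twelve classifiers. Finally, we count the semi-lattices of $m$ linear classifiers. There are $2^{(1/2+o(1))m^3}$ under $\ell_2$, and the number is doubly exponential unless the dual exponent of $p$ is an even integer.

## 1 Introduction

A mixture answers each query with a classifier drawn at random from a fixed collection [14]. Its robustness at a point depends on which members of the collection can be fooled together, and several attacks have been designed around this fact [4, 13].

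Gnecco Heredia, Negrevergne and Chevaleyre [7] organize the jointly foolable subsets into an *adversarial semi-lattice*. They propose an attack that climbs it to a maximal element, with a guarantee stated for binary linear classifiers. They also remark that the semi-lattice can be arbitrary, so that an attack must be ready for every configuration. For unrestricted classifiers this is true, since one can reserve a separate perturbation for each subset.

In this work, we ask whether it is also true for linear classifiers. We put no bound on the dimension and assume no margin, so Helly's theorem gives no restriction. Nevertheless, the answer depends sharply on the threat model. Our contributions are as follows.

- Under $\ell_2$, we prove an exact addition law that decides when a product of semi-lattices is realizable (Theorem 2). We use it to classify all realizable products of mutually exclusive groups (Theorem 3).
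- We show that $\ell_1$ and $\ell_\infty$ are the only $\ell_p$ threat models in which every semi-lattice is realizable (Theorem 4).
- We count the realizable semi-lattices for every $p$. The count collapses exactly at $p=2,\frac43,\frac65,\dots$ (Theorem 6).

## 2 Preliminaries

**Notations.** We write $[m]=\{1,\dots,m\}$. For $I\subseteq[m]$, the set of probability vectors in $\mathbb R^m$ supported on $I$ is $\Delta_I$, and $a(I)=\sum_{i\in I}a_i$ for $a\in\mathbb R^m$. The dual exponent $q$ of $p$ satisfies $1/p+1/q=1$. The perturbations allowed by a budget $\epsilon$ form the ball $B^\epsilon=\{\delta\in\mathbb R^d:\|\delta\|_p\le\epsilon\}$.

**Problem setting.** Fix a labeled point $(x,y)$ and $m$ binary linear classifiers. The $i$-th classifier is fooled at $x+\delta$ when
$$f_i(\delta)=\langle\theta_i,\delta\rangle-b_i\ge0 .$$
We identify the collection with $f=(f_1,\dots,f_m)$. The $b_i$ may have any sign. In the constructions for Theorems 3, 4 and 6 they are positive, so every classifier is correct at $x$.

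**Adversarial semi-lattices.** Following [7], the vulnerability region of $I\subseteq[m]$ and the adversarial semi-lattice of $f$ are
$$V^\epsilon(I)=\{\delta\in B^\epsilon: f_i(\delta)\ge0\text{ for all }i\in I\},\qquad \mathcal L^\epsilon(f)=\{I:V^\epsilon(I)\ne\emptyset\}.$$
For any mixture weights, the adversarial 0-1 loss at $x$ is the largest weight of a member of $\mathcal L^\epsilon(f)$.

By a *semi-lattice* we mean a nonempty family of subsets of $[m]$ that is closed under taking subsets. It is *$\ell_p$-realizable* if it equals $\mathcal L^1(f)$ for some $f$ in some dimension. Fixing the budget to 1 is only a normalization. The next lemma shows that boundary conventions play no role either. All proofs are in Appendix A.

**Lemma 1 (Slack).** *If $\mathcal L$ is $\ell_p$-realizable, then there are $\epsilon<1$ and $f$ with $\mathcal L^\epsilon(f)=\mathcal L^1(f)=\mathcal L$. One can also require that all $b_i\ne0$, and that each $I\in\mathcal L$ has some $\delta\in B^\epsilon$ with $f_i(\delta)>0$ for all $i\in I$.*

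## 3 Pooling classifiers under the $\ell_2$ threat model

### 3.1 The cost of a semi-lattice

Let $\mathcal L_1,\dots,\mathcal L_n$ be semi-lattices on disjoint groups of classifiers. Their *product* is
$$\mathcal L_1\times\dots\times\mathcal L_n=\{I_1\cup\dots\cup I_n: I_a\in\mathcal L_a\}.$$
It describes a mixture in which the attacker's choice inside one group never limits the choices inside the others.

Whether a product exists turns out to depend on how long each factor can stay unchanged while the budget varies. For $p=2$, define the *cost*
$$\kappa(\mathcal L)=\inf\{\epsilon^2:\ 0<\epsilon<1\text{ and }\mathcal L^\epsilon(f)=\mathcal L^1(f)=\mathcal L\text{ for some }f\},$$
with $\kappa(\mathcal L)=1$ if the set is empty. By Lemma 1, $\mathcal L$ is $\ell_2$-realizable if and only if $\kappa(\mathcal L)<1$.

**Theorem 2 (Costs add).** *For all semi-lattices $\mathcal L_1,\dots,\mathcal L_n$,*
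$$\kappa(\mathcal L_1\times\dots\times\mathcal L_n)=\min\Big\{1,\ \sum_{a=1}^n\kappa(\mathcal L_a)\Big\}.$$
*In particular, the product is $\ell_2$-realizable if and only if $\sum_a\kappa(\mathcal L_a)<1$.*

The upper bound comes from placing the groups in orthogonal subspaces. The content of the theorem is that no other arrangement does better. The difficulty is that vulnerability regions may be tiny and of very different sizes. We handle this with the projective automorphisms of the ball, which preserve the semi-lattice. A fixed point argument selects an automorphism together with a distribution on the hardest subsets of each group, so that the contributions of the groups become orthogonal.

### 3.2 Exclusive groups

Let $\mathcal E_r=\{\emptyset,\{1\},\dots,\{r\}\}$. In such a group every classifier is vulnerable, but no two can be fooled together. The case $r=2$ is configuration (c) of [7].

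**Theorem 3 (Products of exclusive groups).** *For $r\ge2$,*
$$\kappa(\mathcal E_r)=\frac{r-2}{2(r-1)}.$$
*Hence factors $\mathcal E_2$ never affect realizability. For $3\le r_1\le\dots\le r_n$, the product $\mathcal E_{r_1}\times\dots\times\mathcal E_{r_n}$ is $\ell_2$-realizable if and only if $n\le2$, or $n=3$ and $(r_1,r_2,r_3)$ is one of*
$$(3,3,r)\text{ with }r\ge3,\qquad(3,4,4),\qquad(3,4,5),\qquad(3,4,6).$$

For three groups, the condition is $\sum_a1/(r_a-1)>1$, the inequality that also lists the spherical triangle groups. Four groups of three are impossible in every dimension, and so are three groups of four.

**Nerves of balls.** The same list holds for intersection patterns of Euclidean balls of arbitrary radii. Inverse stereographic projection sends balls to spherical caps $\{f_i\ge0\}$, with each $f_i$ negative at the pole. If several of these half-spaces share a point $\delta$ of the solid ball, they also share the point where the ray from the pole through $\delta$ leaves it. So every nerve of balls is $\ell_2$-realizable. Conversely, when all $b_i>0$, an extra coordinate supplies such a pole.

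## 4 General threat models

### 4.1 Universality

**Theorem 4 (Only $\ell_1$ and $\ell_\infty$ are universal).** *For $p\in\{1,\infty\}$, every semi-lattice is $\ell_p$-realizable. For each $1<p<\infty$, there is an integer $n_p$ such that the product of $n_p$ copies of $\mathcal E_3$ is not $\ell_p$-realizable.*

For $p\ne2$, the automorphisms used in Theorem 2 are not available. We build a projective map from the Bregman divergence of $\|\cdot\|_p^p$ that does the same work up to constants depending only on $p$.

A set $A\subseteq[3]^n$ whose projection on any $k$ coordinates is never all of $[3]^k$ has at most $\sum_{j<k}\binom nj2^{n-j}$ elements [10]. Theorem 4 therefore gives the following, where one can take $n_2=4$.

**Corollary 5.** *Let $1<p<\infty$. Split $3n$ linear classifiers into $n$ triples, and suppose that no two classifiers of a triple can be fooled together. Among the $3^n$ ways to choose one classifier per triple, at most $\sum_{j<n_p}\binom nj2^{n-j}$ can be fooled.*

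Thus exclusions inside the groups force exclusions across groups, for all but an exponentially small fraction of the choices. Under $\ell_\infty$ they force none.

### 4.2 Counting semi-lattices

Let $N_p(m)$ be the number of $\ell_p$-realizable semi-lattices on $[m]$. By Kleitman's theorem [11], the number of all semi-lattices on $[m]$ is $2^{(1+o(1))\binom m{\lfloor m/2\rfloor}}$.

**Theorem 6 (Number of realizable semi-lattices).** *Fix $1\le p\le\infty$ and let $m\to\infty$.*

1. *If $q$ is not an even integer, then $\log_2N_p(m)=(1+o(1))\binom m{\lfloor m/2\rfloor}$.*
2. *If $q$ is an even integer, then*
$$(1-o(1))\frac{m^{q+1}}{q!}\le\log_2N_p(m)\le(\log_2q+o(1))\frac{m^{q+1}}{q!}.$$

*In particular, $\log_2N_2(m)=(\frac12+o(1))m^3$.*

By duality, the semi-lattice is determined by $b$ and the function $\lambda\mapsto\|\sum_i\lambda_i\theta_i\|_q^q$. For even $q$ this function is a polynomial, whose number of coefficients does not depend on the dimension. For other finite $q$, its singularities let us decide separately the fate of each subset of size $\lfloor m/2\rfloor$.

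## 5 Related work

**Attacks on mixtures.** The works [4, 7, 13] study how to attack a given collection of classifiers, and how hard this is. We know of no earlier study of which semi-lattices can occur. The later version of [7] keeps only the sets that are fooled *exactly*. The downward closure of that family is the semi-lattice used here, so our obstructions apply to it as well.

**Intersection patterns.** In geometric language, $\mathcal L^1(f)$ is the nerve of a family of caps, and our product is the join of simplicial complexes. Every complex is a nerve of convex sets [17], and Bukh and Jeffs [3] count such nerves in fixed dimension. Itskov, Kunin and Rosen [9] give obstructions for the exact sign patterns of hyperplanes in an arbitrary convex domain. Our obstructions instead depend on the shape of the domain, since the cube has none. For containment between balls, an obstruction valid in all dimensions is due to Felsner, Fishburn and Trotter [5].

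**Helly theorems without dimension.** The closest result to Theorem 2 is Theorem 4.1 of Adiprasito, Bárány, Mustafa and Terpai [1]. Suppose that, for each $a$, no ball of radius $\rho_a$ meets all convex sets of color $a$. They show that, from any given point, some colorful intersection is farther than $(\sum_a\rho_a^2)^{1/2}$. Our lower bound is a hyperbolic counterpart of that inequality. Their centers move by translations, which do not preserve the budget ball. Using automorphisms of the ball is what yields an exact criterion.

**Borrowed tools.** Centering a measure by an automorphism of the ball goes back to Hersch [8]. The simplex argument for $\kappa(\mathcal E_r)$ is Rankin's [15]. The exceptional role of even exponents is known from isometries of $L_q$ [16] and from subspace sketches [12]. The lower bound for even $q$ uses the count of polynomial threshold functions by Baldi and Vershynin [2].

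## 6 Conclusion

For binary linear classifiers, the $\ell_p$ threat models fall into three classes. Under $\ell_1$ and $\ell_\infty$, every semi-lattice occurs. Under $\ell_2,\ell_{4/3},\ell_{6/5},\dots$, a realizable semi-lattice can be specified with polynomially many bits. For the remaining exponents there are doubly exponentially many, yet simple products are forbidden.

Our constructions can require very high dimension, and we have not tried to reduce it. We leave open whether twelve is the smallest size of an $\ell_2$ obstruction, and the exact constant in Theorem 6 for even $q\ge4$.

## A Proofs

### A.1 Lemma 1 (Slack)

Let $\mathcal L=\mathcal L^1(f')$ and put $f_i(\delta)=f_i'((1+\eta)\delta)+\eta$. For $I\notin\mathcal L$, the quantity $\max_{\delta\in B^1}\min_{i\in I}f_i(\delta)$ is continuous in $\eta$ and negative at $\eta=0$. It therefore stays negative for small $\eta>0$.

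If $\delta\in B^1$ fools $I$ for $f'$, then $f_i(\delta/(1+\eta))\ge\eta$ for $i\in I$. Take $\epsilon=1/(1+\eta)$, avoiding the finitely many $\eta$ that make some $b_i$ zero. $\square$

### A.2 Theorem 2 (Costs add)

All norms here are Euclidean, and $\mathcal L$ denotes the product.

**Upper bound.** We may assume $\sum_a\kappa(\mathcal L_a)<1$. Realize each $\mathcal L_a$ on its own block of coordinates, at both budgets $\epsilon_a$ and 1. Choose $\epsilon_a^2$ close to $\kappa(\mathcal L_a)$, so that $\epsilon^2=\sum_a\epsilon_a^2<1$. Concatenating perturbations fools any member of $\mathcal L$ within budget $\epsilon$. A perturbation in $B^1$ has norm at most 1 on every block, so it fools only members of $\mathcal L$. Hence $\kappa(\mathcal L)\le\sum_a\kappa(\mathcal L_a)$.

**Lower bound.** Suppose $\mathcal L^\epsilon(f)=\mathcal L^1(f)=\mathcal L$ with $\epsilon<1$. It suffices to prove $\sum_a\kappa(\mathcal L_a)\le\epsilon^2$.

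*Step 1: moving the center.* For $\|o\|<1$, let $A_o$ be the linear map that fixes $o$ and multiplies $o^\perp$ by $\sqrt{1-\|o\|^2}$. For $\delta\in B^1$, put
$$T_o(\delta)=\frac{A_o(\delta-o)}{1-\langle o,\delta\rangle}.$$
Splitting $\delta$ along $o$ and $o^\perp$ gives
$$1-\|T_o(\delta)\|^2=\frac{(1-\|o\|^2)(1-\|\delta\|^2)}{(1-\langle o,\delta\rangle)^2}\tag{1}$$
and $T_{-o}\circ T_o=\mathrm{id}$. So $T_o$ is a bijection of $B^1$.

The functions $g_i(z)=(1+\langle o,z\rangle)f_i(T_{-o}(z))$ are affine, and their vulnerability regions at budget 1 are the sets $T_o(V^1(I))$. In particular, these sets are convex. Define
$$u(o,I)=\min_{\delta\in V^1(I)}\|T_o(\delta)\|^2,\qquad u_a(o)=\max_{I\in\mathcal L_a}u(o,I).$$
Both are continuous in $o$, by (1) and compactness. The $g_i$ of group $a$ realize $\mathcal L_a$ at every budget between $\sqrt{u_a(o)}$ and 1. Therefore
$$\kappa(\mathcal L_a)\le u_a(o)\quad\text{for every }o.\tag{2}$$

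*Step 2: choosing the center.* For each tuple $\sigma=(I_1,\dots,I_n)$ with $I_a\in\mathcal L_a$, fix $\delta_\sigma\in V^\epsilon(I_1\cup\dots\cup I_n)$. Consider the compact convex set of tuples $(o,\mu_1,\dots,\mu_n)$, where $o\in B^\epsilon$ and $\mu_a$ is a distribution on $\mathcal L_a$. Expectations are over $\sigma\sim\mu_1\otimes\dots\otimes\mu_n$.

Map such a tuple to the set of all $(o',\mu_1',\dots,\mu_n')$ in which each $\mu_a'$ is supported on $\{I\in\mathcal L_a:u(o,I)=u_a(o)\}$ and
$$o'=\frac{\mathbb E[\delta_\sigma/(1-\langle o,\delta_\sigma\rangle)]}{\mathbb E[1/(1-\langle o,\delta_\sigma\rangle)]}\in B^\epsilon .$$
This correspondence has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, which we use from now on. With $z_\sigma=T_o(\delta_\sigma)$, the equation $o'=o$ gives $\mathbb Ez_\sigma=0$.

*Step 3: bounding the second moment.* Applying (1) to $\delta_\sigma=T_{-o}(z_\sigma)$ yields
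$$1-\|z_\sigma\|^2\ge(1-\epsilon^2)(1+\langle o,z_\sigma\rangle)^2 .$$
By Jensen's inequality, the last square has expectation at least 1. Hence $\mathbb E\|z_\sigma\|^2\le\epsilon^2$.

Let $y_a=\mathbb E[z_\sigma\mid I_a]$. By convexity, $y_a\in T_o(V^1(I_a))$. So almost surely
$$\|y_a\|^2\ge u(o,I_a)=u_a(o)\ge\kappa(\mathcal L_a),$$
using (2). The $y_a$ are independent and centered, and $\mathbb E\langle z_\sigma,y_a\rangle=\mathbb E\|y_a\|^2$. Thus
$$0\le\mathbb E\Big\|z_\sigma-\sum_ay_a\Big\|^2=\mathbb E\|z_\sigma\|^2-\sum_a\mathbb E\|y_a\|^2\le\epsilon^2-\sum_a\kappa(\mathcal L_a).\qquad\square$$

### A.3 Theorem 3 (Products of exclusive groups)

Put $\rho=\sqrt{(r-2)/(2(r-1))}$. Let $\theta_1,\dots,\theta_r$ be unit vectors with pairwise inner products $-1/(r-1)$, so that $\|\theta_i+\theta_j\|=2\rho$. Take all $b_i=\epsilon\in(\rho,1)$. Each classifier is fooled within budget $\epsilon$. Fooling two within budget 1 would require $2\epsilon\le2\rho$. Hence $\kappa(\mathcal E_r)\le\rho^2$, which settles $r=2$.

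Now let $r\ge3$ and $\mathcal L^\epsilon(f)=\mathcal L^1(f)=\mathcal E_r$. No $\theta_i$ is zero, since a vulnerable constant classifier is fooled everywhere. Normalize $\|\theta_i\|=1$, so that $b_i\le\epsilon$. As $\|\sum_i\theta_i\|^2\ge0$, some pair $i\neq j$ has $\langle\theta_i,\theta_j\rangle\ge-1/(r-1)$. Its unit bisector has inner product at least $\rho$ with both vectors. The bisector cannot fool both classifiers, so $\epsilon>\rho$. This proves the formula.

For $r\ge3$ the costs lie in $[\frac14,\frac12)$. By Theorem 2, two groups are always realizable and four never are. Three are realizable exactly when $\sum_a1/(r_a-1)>1$, which gives the stated list. $\square$

### A.4 Theorem 4 (Only $\ell_1$ and $\ell_\infty$ are universal)

**The cases $p=1$ and $p=\infty$.** Use one coordinate for each $J\in\mathcal L$.

For $p=1$, let $f_i(\delta)=\sum_{J\ni i}\delta_J-1$. The basis vector $e_J$ fools $J$. If $\delta\in B^1$ fools a nonempty set $I$, then $\delta$ is a probability vector supported on sets that contain $I$. So $I\in\mathcal L$.

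For $p=\infty$, write $z_J=(1+\delta_J)/2\in[0,1]$ and let
$$f_i=\sum_{J\ni i}z_J-m\sum_{J\not\ni i}z_J-1 .$$
The choice $z=e_J$ fools $J$. If $I\notin\mathcal L$, every $J$ misses an element of $I$. Every $z_J$ then has a negative coefficient in $\sum_{i\in I}f_i$, so this sum is negative on the cube. Finally, at most half of the sets $J$ contain $i$, so $f_i<0$ at $\delta=0$.

**The case $1<p<\infty$.** Let $\alpha=\min(p,2)>1$. The letter $C$ denotes constants that depend only on $p$. Expectations are over a uniform $\sigma\in[3]^n$.

**Lemma 7.** *Let $Y$ be a real function of $\sigma$ with $\mathbb EY=0$, and put $M_a(Y)=\max_i|\mathbb E[Y\mid\sigma_a=i]|$. Then $\sum_aM_a(Y)^2\le C(\mathbb E|Y|^\alpha)^{2/\alpha}$.*

*Proof.* Let $Y_a=\mathbb E[Y\mid\sigma_a]$, $Z=\sum_aY_a$ and $S^2=\sum_aM_a(Y)^2$. We may assume $S>0$. Hoeffding's inequality gives $\Pr(|Z|>t)\le2e^{-t^2/(2S^2)}$, so $\|Z\|_{L^{\alpha/(\alpha-1)}}\le CS$. By Hölder's inequality,
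$$S^2\le3\sum_a\mathbb EY_a^2=3\,\mathbb E[YZ]\le CS\|Y\|_{L^\alpha}.\qquad\square$$

Suppose that classifiers $f_{a,i}$, with $a\in[n]$ and $i\in[3]$, realize the product of $n$ copies of $\mathcal E_3$. Write $\varphi(\delta)=\|\delta\|_p^p$. By Lemma 1, we may assume that each $\sigma$ has a perturbation $\delta_\sigma$ with $\varphi(\delta_\sigma)<1$ and $f_{a,\sigma_a}(\delta_\sigma)\ge0$ for all $a$. For large $n$, we will fool two classifiers of one group.

*Step 1: a projective change of coordinates.* For $o$ in the convex hull of the $\delta_\sigma$, put
$$s=1-\varphi(o)>0,\qquad\Lambda(v)=\langle\nabla\varphi(o),v\rangle,\qquad D(v)=\varphi(o+v)-\varphi(o)-\Lambda(v).$$
The function $D$ is convex and nonnegative, with $D(0)=0$. Define
$$w_\sigma=2s-\Lambda(\delta_\sigma-o)=s+(1-\varphi(\delta_\sigma))+D(\delta_\sigma-o)\ \ge\ s+D(\delta_\sigma-o).$$
The map $o\mapsto\mathbb E[\delta_\sigma/w_\sigma]/\mathbb E[1/w_\sigma]$ is a continuous self-map of the convex hull. By Brouwer's theorem it has a fixed point $o$, which we use from now on.

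Set $z_\sigma=s(\delta_\sigma-o)/w_\sigma$. Since $s/w_\sigma\le1$, convexity gives $D(z_\sigma)\le(s/w_\sigma)D(\delta_\sigma-o)$. Also $\Lambda(z_\sigma)=s(2s/w_\sigma-1)$. Hence
$$\mathbb Ez_\sigma=0,\qquad D(z_\sigma)\le s,\qquad -s<\Lambda(z_\sigma)\le s.\tag{3}$$

For $z$ with $\Lambda(z)>-s$, let
$$R(z)=o+\frac{2s}{s+\Lambda(z)}\,z .$$
Then $R(z_\sigma)=\delta_\sigma$. Each function $g_{a,i}(z)=(s+\Lambda(z))f_{a,i}(R(z))$ extends to an affine function on $\mathbb R^d$. So the vectors $v_{a,i}=\mathbb E[z_\sigma\mid\sigma_a=i]$ satisfy
$$g_{a,i}(v_{a,i})\ge0,\qquad v_{a,1}+v_{a,2}+v_{a,3}=0.\tag{4}$$

*Step 2: some group has small vectors.* Let $\psi_j(t)=t^2(|o_j|+|t|)^{p-2}$, with $\psi_j(0)=0$, and let $\Psi(v)=\sum_j\psi_j(v_j)$. We claim that
$$C^{-1}\Psi\le D\le C\Psi.\tag{5}$$
It suffices to check one coordinate. If $o_j=0$, both functions equal $|t|^p$. Otherwise, homogeneity and symmetry reduce to $o_j=1$. The ratio $(|1+t|^p-1-pt)/\psi_j(t)$ is then continuous and positive for $t\ne0$. It tends to $p(p-1)/2$ at 0 and to 1 at $\pm\infty$, which proves (5).

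Moreover, for $\gamma>0$ and $t\neq0$,
$$\min(\gamma^2,\gamma^p)\le\psi_j(\gamma t)/\psi_j(t)\le\max(\gamma^2,\gamma^p).\tag{6}$$
In particular, $\psi_j$ is an increasing and unbounded function of $|t|$.

Fix $j$, let $Y$ be the $j$-th coordinate of $z_\sigma$, and put $M_{a,j}=M_a(Y)$. We claim that
$$\sum_a\psi_j(M_{a,j})\le C\sqrt n\;\mathbb E\psi_j(Y).\tag{7}$$
This is clear if $Y\equiv0$. Otherwise choose $\tau>0$ with $\psi_j(\tau)=\mathbb E\psi_j(Y)$. By (6), $|Y/\tau|^\alpha\le1+\psi_j(Y)/\psi_j(\tau)$, so $\mathbb E|Y/\tau|^\alpha\le2$. Lemma 7 shows that the numbers $t_a=M_{a,j}/\tau$ satisfy $\sum_at_a^2\le C$. In particular, each $t_a\le C$. By (6) and Hölder's inequality,
$$\sum_a\psi_j(M_{a,j})\le C\psi_j(\tau)\sum_at_a^\alpha\le Cn^{1-\alpha/2}\psi_j(\tau),$$
which proves (7).

Let $\mathbf M_a=(M_{a,j})_j\in\mathbb R^d$. Summing (7) over $j$ and using (3) and (5) gives $\sum_a\Psi(\mathbf M_a)\le Cs\sqrt n$. Lemma 7 for $Y=\Lambda(z_\sigma)$, with (3) and Cauchy–Schwarz, gives $\sum_a\max_i|\Lambda(v_{a,i})|\le Cs\sqrt n$. So some group $a$ satisfies
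$$\Psi(\mathbf M_a)+\max_i|\Lambda(v_{a,i})|\le Cs/\sqrt n.\tag{8}$$

*Step 3: fooling two classifiers of this group.* Let $\omega_1,\omega_2,\omega_3\in\mathbb R^2$ be unit vectors at mutual angles $120^\circ$. By (4), the linear map $Au=\frac23\sum_i\langle u,\omega_i\rangle v_{a,i}$ sends $\omega_i$ to $v_{a,i}$.

The set $\{u:g_{a,i}(Au)\ge0\}$ is a half-plane or the whole plane, and it contains $\omega_i$. It therefore contains $\{u:\langle u,\nu_i\rangle\ge1\}$ for some unit vector $\nu_i$. Two of the $\nu_i$ form an angle of at most $120^\circ$. The point $u$ of length 2 on their bisector lies in both sets.

Put $z=Au$, so that $g_{a,i}(z)\ge0$ for two values of $i$. The coefficients of the $v_{a,i}$ in $z$ have absolute sum at most 4. Hence $|z_j|\le4M_{a,j}$ for all $j$, and $|\Lambda(z)|\le Cs/\sqrt n$.

For large $n$ we get $|\Lambda(z)|\le s/2$, so $R(z)=o+\gamma z$ with $0<\gamma\le4$. By (5), (6) and (8),
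$$\varphi(R(z))=1-s+\gamma\Lambda(z)+D(\gamma z)\le1-s+Cs/\sqrt n .$$
This is less than 1 once $n$ exceeds a bound depending only on $p$. Then $R(z)\in B^1$ fools two classifiers of group $a$, a contradiction. $\square$

### A.5 Theorem 6 (Number of realizable semi-lattices)

The cases $p\in\{1,\infty\}$ follow from Theorem 4 and Kleitman's theorem, so let $1<p<\infty$. Write $\theta(\lambda)=\sum_i\lambda_i\theta_i$. The minimax theorem on $B^1\times\Delta_I$ gives, for nonempty $I$,
$$I\in\mathcal L^1(f)\iff\|\theta(\lambda)\|_q\ge\langle b,\lambda\rangle\text{ for all }\lambda\in\Delta_I.\tag{9}$$

**Lemma 8.** *Let $c_1,\dots,c_m,k$ be positive integers and $\mathcal S=\{I:c(I)=k\}$. Let $W$ be the linear span of the functions $I\mapsto|a(I)|^q$ on $\mathcal S$, for $a\in\mathbb R^m$. If $w\in W$ has no zero, then*
$$\{I:c(I)<k\}\cup\{I\in\mathcal S:w(I)>0\}$$
*is $\ell_p$-realizable.*

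*Proof.* We first remove negative coefficients from $w$. Given $a$, split each index $i$ into $c_i$ atoms of value $a_i/c_i$. For a permutation $\pi$ of all atoms, let $a_i^\pi$ be the total value that $\pi$ moves onto the atoms of $i$. Every $I\in\mathcal S$ has $k$ atoms, so $\sum_\pi|a^\pi(I)|^q$ is constant on $\mathcal S$. Thus $-|a(I)|^q$ equals $\sum_{\pi\ne\mathrm{id}}|a^\pi(I)|^q$ up to an additive constant. It follows that there are finitely many vectors $a^j$ and a real $\gamma$ with
$$\sum_j|a^j(I)|^q=w(I)+\gamma\qquad(I\in\mathcal S).$$

For small $t>0$, define
$$\theta_i=\Big(c_i^{-1/p}e_i,\ \big(t^{1/q}k\,a_i^j/c_i\big)_j\Big),\qquad b_i=(k^{1-q}+t\gamma)^{1/q}.$$
Then $\|\theta(\lambda)\|_q^q=G(\lambda)+tH(\lambda)$, where
$$G(\lambda)=\sum_ic_i^{1-q}\lambda_i^q,\qquad H(\lambda)=\sum_j\Big|\sum_ik\,a_i^j\lambda_i/c_i\Big|^q .$$

On $\Delta_I$, the strictly convex function $G$ has the unique minimizer $\lambda^I=(c_i/c(I))_{i\in I}$, with value $c(I)^{1-q}$. Minimizers $\lambda_t$ of $G+tH$ tend to $\lambda^I$ as $t\to0$. The minimum lies between $G(\lambda^I)+tH(\lambda_t)$ and $G(\lambda^I)+tH(\lambda^I)$, so
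$$\min_{\Delta_I}(G+tH)=c(I)^{1-q}+tH(\lambda^I)+o(t).$$

By (9), $I$ can be fooled exactly when this minimum is at least $k^{1-q}+t\gamma$. For small $t$, this holds if $c(I)<k$ and fails if $c(I)>k$. If $c(I)=k$, then $H(\lambda^I)=w(I)+\gamma$, so it holds exactly when $w(I)>0$. $\square$

**Part 1.** Take $c_i=1$ and $k=\lfloor m/2\rfloor$. We show that $W$ contains every function on $\mathcal S$.

The numbers $s_I=\sum_{i\in I}2^i$ are distinct, and the choice $a_i=2^i-\tau/k$ gives $a(I)=s_I-\tau$. If $(\beta_I)$ is orthogonal to $W$, then $\sum_I\beta_I|s_I-\tau|^q=0$ for all real $\tau$. Since $q$ is not an even integer, $|s_I-\tau|^q$ is not infinitely differentiable at $\tau=s_I$, while all other terms are. Hence every $\beta_I=0$.

Lemma 8 now gives $N_p(m)\ge2^{\binom mk}$. Kleitman's theorem gives the matching upper bound.

**Part 2, lower bound.** Let $h=\lceil\log_2m\rceil$ and $k=m-h$. Give size $c_i=1$ to the first $k$ indices, and sizes $1,2,\dots,2^{h-1}$ to the others. Every subset of $[k]$ extends uniquely to a member of $\mathcal S$, so we identify $\mathcal S$ with the cube $\{0,1\}^k$.

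Since $c(I)/k=1$ on $\mathcal S$, the functions $a(I)$ include all affine functions on this cube. As $q$ is even, $W$ contains their $q$-th powers, which span the polynomials of degree at most $q$.

By [2, Corollary 1.2], the polynomials of degree at most $q$ with no zero on the cube have $2^{(1-o(1))k^{q+1}/q!}$ distinct sign patterns there. Lemma 8 turns these into distinct realizable semi-lattices, and $k=(1-o(1))m$.

**Part 2, upper bound.** We use two classical facts.

- For forms of degree $q$ in $e$ variables, the discriminant is a nonzero polynomial of degree $e(q-1)^{e-1}$ in the coefficients. It vanishes whenever the form has a nonzero critical point [6, Chapter 13].
- The zero set of a polynomial of degree at most $r$ on $\mathbb R^N$ has at most $r(2r-1)^{N-1}$ connected components [18].

Take a realization of $\mathcal L$ as in Lemma 1, and rescale each $f_i$ so that $b_i=\pm1$. There are $2^m$ choices of $b$, and we fix one. Define
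$$\Pi_I=\{\lambda\in\Delta_I:\langle b,\lambda\rangle\ge0\},\qquad P(\lambda)=\|\theta(\lambda)\|_q^q-\langle b,\lambda\rangle^q .$$
Each $\Pi_I$ is a face of the polytope $\Pi=\Pi_{[m]}$. The function $P$ is a form of degree $q$, with $N=\binom{m+q-1}q$ coefficients.

By (9) and the strict inequalities of Lemma 1, $\min_{\Pi_I}P$ is positive for $I\in\mathcal L$ and negative otherwise. Here the minimum over an empty set is $+\infty$. These signs do not change under small perturbations of $P$.

For each nonempty face of $\Pi$, take the discriminant of the restriction of $P$ to the linear span of that face. Let $F(P)$ be the product of these discriminants. Restriction of forms is surjective, so $F$ is a nonzero polynomial on $\mathbb R^N$. Every face has the form $\Pi_J$ or $\Delta_J\cap\{\langle b,\lambda\rangle=0\}$, and its span has dimension at most $|J|$. Hence
$$\deg F\le2m\sum_{J\subseteq[m]}(q-1)^{|J|}=2mq^m .$$
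After a small perturbation, the form representing $\mathcal L$ satisfies $F(P)\ne0$.

Now consider any form $Q$ of degree $q$ with $\min_{\Pi_I}Q=0$. The minimum is attained at some $\lambda\neq0$ in the relative interior of a face $\Phi$ of $\Pi_I$. The cone over $\Phi$ is a neighborhood of $\lambda$ in the span of $\Phi$, and $Q\ge0$ on it. So $\lambda$ is a critical point of the restriction, and $F(Q)=0$.

By continuity, the signs of all the minima are therefore constant on each connected component of $\{F\ne0\}$. Thus $b$ and the component of $P$ determine $\mathcal L$.

The set $\{F\ne0\}$ is homeomorphic to $\{(Q,u):uF(Q)=1\}\subseteq\mathbb R^{N+1}$. It has at most $(4mq^m+1)^{N+1}$ components. Since $N=(1+o(1))m^q/q!$, we conclude that
$$\log_2N_p(m)\le m+(N+1)\log_2(4mq^m+1)=(\log_2q+o(1))\frac{m^{q+1}}{q!}.\qquad\square$$
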